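# The least-control gradient from a single comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-control learning trains an equilibrium system by lowering the effort needed to hold it at a loss-minimizing state. Its central theorem, due to Meulemans, Zucchet, Kobayashi, von Oswald and Sacramento, states that the gradient of this effort can be read off the controlled equilibrium. Here, we derive the theorem from one comparison: the state selected for nearby parameters is also admissible for the current ones, so it cannot beat the current optimum. This replaces the calculations with multipliers and state derivatives in the existing proofs. The same comparison shows that the Hessian assumption can be dropped along any continuous branch of locally optimal states. In that stronger form, the proof uses only one-variable calculus and also covers rectified networks.

## 1 Introduction

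Many neural models compute by settling into an equilibrium. A change of parameters moves that equilibrium, and accounting for this motion usually requires solving a linear system. Objectives for which the motion has no first-order effect are therefore attractive, as they lead to local learning rules.

Meulemans et al. [1] proposed such an objective, which has since been adapted to continual learning [2]. Given dynamics $\dot\phi=f(\phi,\theta)$, an output $y=h(\phi)$ and a loss $L(y)$, they consider the least-control problem

$$
\min_{\phi,\psi}\ \tfrac12\|\psi\|^2
\quad\text{s.t.}\quad f(\phi,\theta)+\psi=0,\quad \nabla_yL(h(\phi))=0. \tag{1}
$$

Their main theorem gives the gradient of its value with respect to $\theta$. They prove it in two ways. Both differentiate the solution of (1) and then cancel the resulting terms with the Karush–Kuhn–Tucker (KKT) equations.

We give a proof in which these terms never arise. Once the objective is defined as in [1], the derivation (i) uses no multipliers, (ii) computes no derivative of the state, or with respect to it, and (iii) needs optimality at only one parameter value. We then use the same inequality to prove a stronger theorem, in which neither the statement nor the proof involves a Lagrangian, a Hessian or the implicit function theorem.

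## 2 The comparison argument

### 2.1 The least-control objective

As noted in [1], the first constraint in (1) determines the control. The problem thus amounts to minimizing

$$
E(\phi,\theta):=\tfrac12\|f(\phi,\theta)\|^2
\quad\text{over}\quad
C:=\{\phi:\nabla_yL(h(\phi))=0\}. \tag{2}
$$

Following [1], minimizers are understood locally and are called *least-control states*. The property of $C$ that matters is that it does not depend on $\theta$.

There may be several least-control states, so the objective has to be defined by following one of them (cf. Section S3). A *branch* is a continuous map $\theta\mapsto\phi_\theta\in C$ on an open ball of parameters. Along a branch, we write

$$
\psi_\theta:=-f(\phi_\theta,\theta),\qquad
\mathcal H(\theta):=\tfrac12\|\psi_\theta\|^2,\qquad
g(\theta):=-\partial_\theta f(\phi_\theta,\theta)^\top\psi_\theta. \tag{3}
$$

Thus $\mathcal H(\theta)=E(\phi_\theta,\theta)$ and $g(\theta)=\partial_\theta E(\phi_\theta,\theta)^\top$. In [1], the Hessian of the Lagrangian of (1) is assumed invertible. This selects a branch through a given least-control state and makes $\mathcal H$ differentiable.

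### 2.2 One inequality yields the gradient

Formal statements and complete proofs of the results in this section are in Section S2.

**Theorem 1 (Informal; Meulemans et al. [1]).** *At a least-control state where the Hessian of the Lagrangian is invertible,*

$$
\nabla\mathcal H(\theta)
=-\partial_\theta f(\phi_\theta,\theta)^\top\psi_\theta
=\partial_\theta f(\phi_\theta,\theta)^\top f(\phi_\theta,\theta). \tag{4}
$$

To see why, move the parameters from $\theta_0$ to a nearby $\theta$. The new state $\phi_\theta$ was already admissible at $\theta_0$, so $E(\phi_\theta,\theta_0)\ge\mathcal H(\theta_0)$. Equivalently,

$$
\mathcal H(\theta)-\mathcal H(\theta_0)\ \ge\ E(\phi_\theta,\theta)-E(\phi_\theta,\theta_0). \tag{5}
$$

The two terms on the right share the same state, so their difference is $g(\theta_0)^\top(\theta-\theta_0)$ to first order. The slope of $\mathcal H$ in any direction $v$ is therefore at least $g(\theta_0)^\top v$. Replacing $v$ by $-v$ gives equality.

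### 2.3 Continuity can replace the Hessian assumption

Only the last step used the differentiability of $\mathcal H$. When every state on the branch is optimal, this too follows from (5).

**Theorem 2 (Informal).** *Along any continuous branch of least-control states, $\mathcal H$ is continuously differentiable and (4) holds.*

Intuitively, (5) says that $\mathcal H$ gains at least the integral of $g$ along any segment. Going out along a segment and coming back leaves $\mathcal H$ unchanged, so neither leg can gain more.

The next result shows that Theorem 2 contains Theorem 1. It is not used in the proof of either.

**Proposition 3.** *Under the assumptions of Theorem 1, all nearby states on the branch are least-control states.*

## 3 Applications of the comparison argument

Theorem 2 covers two common situations in which the Hessian assumption fails.

**Rectified networks.** Let $f(\phi,\theta)=-\phi+W\sigma(\phi)+Ux$ with $\theta=(W,U)$. Both $f$ and $\partial_\theta f$ are continuous whenever $\sigma$ is. The Hebbian updates $\Delta W=\psi_\theta\,\sigma(\phi_\theta)^\top$ and $\Delta U=\psi_\theta\,x^\top$ of [1] therefore follow $-\nabla\mathcal H$ along any branch of least-control states, even for $\sigma=\max(0,\cdot)$.

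Such a branch can stay on the kink of $\sigma$ for an open set of parameters. Take $f=(u-\phi_1,\ w\sigma(\phi_1)-\phi_2)$, output $y=\phi_2$, loss $\frac12(y+1)^2$, and $0<u<w$. On $C$,

$$
E=\tfrac12(u-\phi_1)^2+\tfrac12(w\sigma(\phi_1)+1)^2
$$

decreases for $\phi_1<0$ and increases for $\phi_1>0$. The least-control state is $(0,-1)$, where $\partial_\phi f$ does not exist. Still, $\mathcal H(u,w)=\frac12(u^2+1)$ has gradient $(u,0)$, in agreement with (4).

**Cross-entropy on logits.** For a probability vector $q$ with positive entries, let $L(y)=\log\sum_i e^{y_i}-q^\top y$. The entries of $\nabla_yL$ sum to zero, so the constraints in (1) are dependent and the Hessian of the Lagrangian is always singular. Theorem 2 is unaffected, because it does not depend on how $C$ is described.

## 4 Discussion

**Earlier proofs.** The first proof in [1, Section S2.2] is the Lagrangian argument of sensitivity analysis [3]. It differentiates the state, the control and two multipliers, and removes four terms by stationarity. The second [1, Section S2.5] eliminates the control, as we do, and then combines the differentiated constraint with a KKT equation. Inequality (5) replaces these calculations.

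**Envelope theorems.** Formula (4) is an envelope formula. The usual short proofs of such formulas [4, 5] evaluate the *old* state at the *new* parameters. They require the branch to minimize $E$ over one fixed set for all nearby parameters. Theorem 1 does not assume this, so that route first needs a localization argument like the one in Section S2.4. Under the assumptions of Theorem 2, no such neighborhood need exist (cf. Section S3). Evaluating the *new* state at the *old* parameters avoids localization altogether.

This direction of comparison is not ours. It is the incentive-compatibility inequality of mechanism design, and it underlies the lower energy estimate for rate-independent systems [6]. The closest work we know is that of Sinander [7], who derives the envelope formula from an integrated first-order condition, given an absolutely continuous value function. In Theorem 2, the regularity of the value follows instead from continuity and local optimality, by the classical monotonicity argument for one-sided derivatives. We have not seen Theorem 2 stated elsewhere, although it may be folklore.

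**Limitations.** The original proofs are already short, and our gain lies more in prerequisites than in length. The classical envelope argument [7, Section 2.2] could be adapted to Theorem 1 in about as many lines as ours, by differentiating $\theta\mapsto E(\phi_\theta,\theta_0)$. It would need that derivative to exist, which is the requirement that Theorem 2 removes.

Our argument computes the gradient along a branch and does not construct one. In Theorem 1, the branch defining $\mathcal H$ comes from the implicit function theorem, exactly as in [1]. Section S3 explains why its existence cannot come more cheaply. Finally, like the original theorem, our results concern losses with no explicit dependence on $\theta$.

**Concluding remarks.** The least-control update is a gradient because learning changes the cost of each admissible state while leaving the admissible set fixed. Second-order assumptions serve only to ensure that there is an optimal state to follow.

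---

# Supplementary Materials

## S1 Notation

All spaces are finite-dimensional. Throughout, $f$ and $\partial_\theta f$ are jointly continuous in $(\phi,\theta)$, and hence so are $E$ and $\partial_\theta E$. In Theorem S1, this follows from the smoothness assumed there.

| Notation | Meaning |
|---|---|
| $\partial_x$ | Partial derivative, a row vector for scalar functions |
| $c(\phi)$, $C$ | The constraint $\nabla_yL(h(\phi))$ and its zero set |
| $E(\phi,\theta)$ | The control effort $\frac12\lVert f(\phi,\theta)\rVert^2$ |
| $\phi_\theta$ | A branch: a continuous map from an open ball $\Theta$ into $C$ |
| $\mathcal H(\theta)$ | The objective $E(\phi_\theta,\theta)$ |
| $g(\theta)$ | The vector $\partial_\theta E(\phi_\theta,\theta)^\top=\partial_\theta f(\phi_\theta,\theta)^\top f(\phi_\theta,\theta)$ |

The map $\phi\mapsto(\phi,-f(\phi,\theta))$ is a homeomorphism from $C$ onto the feasible set of (1). Local solutions of (1) therefore correspond exactly to local minimizers of $E(\cdot,\theta)$ on $C$.

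## S2 Proofs for the comparison argument

### S2.1 The objective in the original theorem

We first recall how [1] defines $\mathcal H$. With $z=(\phi,\psi,\lambda,\mu)$, the Lagrangian of (1) is

$$
\mathcal L(z,\theta)=\tfrac12\|\psi\|^2+\lambda^\top\big(f(\phi,\theta)+\psi\big)+\mu^\top c(\phi).
$$

The KKT equations $\partial_z\mathcal L=0$ read

$$
\lambda=-\psi=f(\phi,\theta),\qquad c(\phi)=0,\qquad
\partial_\phi E(\phi,\theta)+\mu^\top\partial_\phi c(\phi)=0. \tag{S1}
$$

Suppose that $z_\star$ solves them at $\theta_0$, that $\partial_z\mathcal L$ is $C^1$ near $(z_\star,\theta_0)$, and that $\partial_z^2\mathcal L(z_\star,\theta_0)$ is invertible. The implicit function theorem gives a neighborhood $Z$ of $z_\star$ and a ball $\Theta$ around $\theta_0$ such that (S1) has exactly one solution $z_\theta\in Z$ for each $\theta\in\Theta$, with $\theta\mapsto z_\theta$ of class $C^1$.

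The objective of [1] is $\mathcal H$ along the state component $\phi_\theta$ of this solution. The next proof uses only that $\phi_\theta$ is a branch through $\phi_\star$ and that $\mathcal H$ is differentiable at $\theta_0$.

### S2.2 Theorem 1: the gradient formula

**Theorem S1 (Formal; [1, Theorem S1]).** *Let $(\phi_\star,\psi_\star)$ be a local solution of (1) at $\theta_0$, with KKT multipliers $(\lambda_\star,\mu_\star)$. Assume that $\partial_z\mathcal L$ is $C^1$ near $(z_\star,\theta_0)$ and that $\partial_z^2\mathcal L(z_\star,\theta_0)$ is invertible. Then*

$$
\nabla\mathcal H(\theta_0)
=-\partial_\theta f(\phi_\star,\theta_0)^\top\psi_\star
=\partial_\theta f(\phi_\star,\theta_0)^\top f(\phi_\star,\theta_0).
$$

*Proof.* For $\theta$ near $\theta_0$, the state $\phi_\theta$ lies in $C$ and is near the local minimizer $\phi_{\theta_0}$, so $E(\phi_\theta,\theta_0)\ge\mathcal H(\theta_0)$. By the mean value theorem, for some $\xi$ on the segment $[\theta_0,\theta]$,

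$$
\begin{aligned}
\mathcal H(\theta)-\mathcal H(\theta_0)
&\ge E(\phi_\theta,\theta)-E(\phi_\theta,\theta_0)\\
&=\partial_\theta E(\phi_\theta,\xi)\,(\theta-\theta_0)
=g(\theta_0)^\top(\theta-\theta_0)+o(\|\theta-\theta_0\|),
\end{aligned} \tag{S2}
$$

where the last step uses the continuity of $\partial_\theta E$. Taking $\theta=\theta_0\pm tv$ and $t\downarrow0$ gives $\nabla\mathcal H(\theta_0)^\top v=g(\theta_0)^\top v$ for every $v$. ∎

*Remark S1.* In [1], optimal points and KKT points are used interchangeably. The proof also covers the reading in which $z_\star$ is only a KKT point. By (S1), the function $E(\cdot,\theta_0)+\mu_\star^\top c$ has zero derivative at $\phi_\star$, and it equals $E(\cdot,\theta_0)$ on $C$. Since $\phi_\theta-\phi_\star=O(\|\theta-\theta_0\|)$, we get $E(\phi_\theta,\theta_0)=\mathcal H(\theta_0)+o(\|\theta-\theta_0\|)$. This error is absorbed by the last term of (S2).

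### S2.3 Theorem 2: continuity is enough

**Theorem S2 (Formal).** *Let $f$ and $\partial_\theta f$ be continuous, and let $C$ be any set of states. Let $\theta\mapsto\phi_\theta\in C$ be continuous on an open ball $\Theta$, with each $\phi_\theta$ a local minimizer of $E(\cdot,\theta)$ on $C$. Then $\mathcal H$ is $C^1$ on $\Theta$ and $\nabla\mathcal H=g$.*

*Proof.* The functions $\mathcal H$ and $g$ are continuous. The derivation of (S2) used only continuity and local optimality, so (S2) holds at every $\theta_0\in\Theta$. Fix $a,\,a+v\in\Theta$ and $\varepsilon>0$, and set

$$
r(t)=\mathcal H(a+tv)-\int_0^t g(a+sv)^\top v\,\mathrm ds+\varepsilon t,\qquad t\in[0,1].
$$

For $t<1$, (S2) gives $r(t+\delta)\ge r(t)+\varepsilon\delta+o(\delta)$ as $\delta\downarrow0$. The continuous function $r$ must therefore attain its maximum at $t=1$. Letting $\varepsilon\downarrow0$ in $r(1)\ge r(0)$ yields

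$$
\mathcal H(a+v)-\mathcal H(a)\ \ge\ \int_0^1 g(a+sv)^\top v\,\mathrm ds.
$$

Exchanging the two endpoints changes the sign of both sides, so equality holds. Since $g$ is continuous, the integral equals $g(a)^\top v+o(\|v\|)$. ∎

### S2.4 Proposition 3: the original branch stays optimal

This section serves only to compare the hypotheses of the two theorems. We use the Lagrange multiplier rule [8, Theorem 12.1]: if a $C^1$ function has a local minimum on the zero set of a $C^1$ map whose Jacobian has full row rank there, then its derivative is a linear combination of the rows of that Jacobian.

**Proposition S3.** *Under the assumptions of Theorem S1, $\phi_\theta$ is a least-control state for every $\theta$ near $\theta_0$.*

*Proof.* Put $J=\partial_\phi c$. The rows of the Hessian indexed by $\mu$ are $[J,0,0,0]$, so $J$ has full row rank at $\phi_\star$, and hence nearby. By the multiplier rule, any least-control state $\phi$ for $\theta$, with $(\phi,\theta)$ near $(\phi_\star,\theta_0)$, extends to a solution of (S1) with

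$$
\lambda=-\psi=f,\qquad \mu=-(JJ^\top)^{-1}J\,(\partial_\phi E)^\top.
$$

These expressions are continuous in $(\phi,\theta)$, so the solution lies in $Z$ when $(\phi,\theta)$ is close enough to $(\phi_\star,\theta_0)$. Hence there is a closed ball $B$ centered at $\phi_\star$ such that, for $\theta$ near $\theta_0$, any least-control state in $B$ equals $\phi_\theta$.

Shrink $B$ so that $\phi_\star$ minimizes $E(\cdot,\theta_0)$ on $C\cap V$ for some open $V\supset B$. A point of $C\cap\partial B$ with the same value would be a second least-control state in $B$. Thus $E(\cdot,\theta)>E(\phi_\star,\theta)$ on $C\cap\partial B$ for $\theta=\theta_0$, and by compactness for all nearby $\theta$.

The minimum of $E(\cdot,\theta)$ on the compact set $C\cap B$ is therefore attained in the interior of $B$. The minimizer is a least-control state, so it equals $\phi_\theta$. ∎

## S3 Remarks on the role of the branch

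In the examples below, $\phi=(x,y)$, $h(\phi)=y$ and $L(y)=\frac12y^2$, so $C=\{y=0\}$. Linearizing (S1) and eliminating $y$, $\psi$, $\lambda$ and $\mu$ shows that the Hessian of the Lagrangian at a KKT point is invertible exactly when $\partial_x^2E$ is.

**The objective must follow a branch.** Let $f=(x-\theta,\ x^2-1-y)$. At $\theta=0$, the global minimizers are $x=\pm1/\sqrt2$, and $\partial_x^2E=2$ at both. Formula (4) gives the two different values $\mp1/\sqrt2$. Theorem 1 would thus be false if $\mathcal H$ denoted the global minimum.

**Constructing the branch contains the implicit function theorem.** Let $F$ be any $C^2$ map with $F(x_0,\theta_0)=0$ and $\partial_xF(x_0,\theta_0)$ invertible, and take $f=(F(x,\theta),y)$. Then $(x_0,0)$ is a least-control state at which $\partial_x^2E=\partial_xF^\top\partial_xF$ is invertible. Nearby, the KKT equations reduce to $F(x,\theta)=0$. Any proof that the branch exists therefore also proves that this general equation is locally solvable.

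**A branch need not be optimal on a fixed neighborhood.** Let

$$
f=\big(1+(x-\theta)^2(x-2\theta)(x-3\theta),\ y\big).
$$

For every $\theta$, the point $x=\theta$ is a local minimizer with $f_1=1$, so Theorem 2 applies. However, $f_1=1-\frac{9}{16}\theta^4$ at $x=\frac52\theta$. For small $\theta\neq0$, this state needs less control, and it tends to the origin with $\theta$. Theorem 2 thus cannot be obtained by restricting the states to a fixed neighborhood and applying an envelope theorem for global minima.
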